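# A SHORT PROOF OF THE SUPER-$n$ LOWER BOUND FOR CHVÁTAL-GOMORY STYLE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Chvátal-Gomory operator lowers the right-hand side of a valid inequality until it meets a point of a given set $S$ with $\{0,1\}^n\subseteq S\subseteq\mathbb Z^n$. Pokutta proved that, for $n\ge 8$, an explicit polytope $Q_n\subseteq[0,1]^n$ has rank at least $n+\log_2 n-2$ for every such $S$. We give a short, self-contained proof. It rests on two elementary facts: signs can be chosen so that a sum does not exceed its largest term in absolute value, and in an optimal bin packing no two bins can be merged. The proof gives the bound $n-1+\lceil\log_2(n-1)\rceil$ for all $n\geq 3$, and it also applies to the stronger knapsack closure. A separate argument shows that this number is the exact rank of $Q_n$ for all of these operators.

## 1. Introduction

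The rank of a polytope with respect to a cutting-plane operator counts the rounds of cuts needed to reach its integral hull. For the Chvátal-Gomory operator (Chvátal [1973]), a polytope in $[0,1]^n$ can have rank greater than $n$. This was shown by Eisenbrand and Schulz [2003] and sharpened by Pokutta and Stauffer [2011]. The worst case is now known to be $\Theta(n^2)$, by Rothvoß and Sanità [2017] and Del Pia [2026].

These lower bounds do not automatically extend to operators that exploit the fact that all solutions are 0/1 vectors. Examples are the refined closure of Dunkel and Schulz [2012], its generalization $GCG_S$ (Pokutta [2011]; see also Dash et al. [2020]), and the knapsack closure of Fischetti and Lodi [2010]. The main result of Pokutta [2011, Theorem 5.1] is that $GCG_S$ still needs more than $n$ rounds. Put

$$A_n:=\Big\{x\in[0,1]^n \;\Big|\; \sum_{i\in I}x_i+\sum_{i\notin I}(1-x_i)\ge \tfrac12\quad\forall I\subseteq\{1,\dots,n\}\Big\},$$

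$$\Delta_n:=\Big\{x\in[0,1]^n\;\Big|\;\sum_i x_i\le 1\Big\},\qquad Q_n:=\operatorname{conv}(A_n\cup\Delta_n).$$

The theorem states that

$$\operatorname{rk}_S(Q_n)\ge n+\log_2 n-2>n\qquad\text{whenever } n\ge 8 \text{ and } \{0,1\}^n\subseteq S\subseteq\mathbb Z^n. \tag{1}$$

**Contribution.** We prove (1) from two propositions of a few lines each (Propositions 3.1 and 4.1). Both take an arbitrary valid inequality and write the point to be protected as a plain average of 0/1 points satisfying it.

The original proof first brings the inequality into a special form. For the logarithmic term it distinguishes cases by the sign of the coefficient sum, rescales, restricts the location of the maximizer, sorts the coefficients and selects a prefix. For the linear term it flips and sorts coordinates, identifies two maximizers and constructs shifted alternating vectors. The two parts are then joined using symmetry and monotonicity of the closures. Our proof needs none of these steps and uses no outside result.

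The shorter argument also proves more. For $n\ge3$ it gives the bound $n-1+\lceil\log_2(n-1)\rceil$ (Theorem 5.1), which is exact for $Q_n$ (Theorem 6.1). It also covers the knapsack closure, an extension that Pokutta [2011, Section 7] anticipated without proof.

Several ingredients are due to others.

- The plan of following half-integral points for $n-1$ rounds, and then points on the main diagonal, is the one used by Pokutta [2011]. It goes back to Chvátal et al. [1989], Eisenbrand and Schulz [2003], and Pokutta and Stauffer [2011].
- We claim no novelty for Proposition 4.1. It is the knapsack version of Pokutta [2011, Lemma 4.1], and in substance it is the 1-rounding property of knapsack cuts used by Dash and Dubey [2021]. Related half-space lemmas appear in Fleming et al. [2021]. The greedy choice of signs is folklore.
- The closest results to Proposition 3.1 are Pokutta [2011, Proposition 3.1] and the factor-2 estimate for aggregation closures of Bodur et al. [2016]. The latter concerns down-closed sets and nonnegative normals, whereas we must allow coefficients of both signs.

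The main new step is to use the classical pairing bound from bin packing at this point. That bound is indifferent to the signs and the order of the coefficients, which is why the case analysis disappears.

**Outline.** Section 2 defines the operators. Sections 3 and 4 contain the two propositions, and Section 5 deduces (1). Section 6, which is not needed for (1), gives the matching upper bound. Section 7 concludes.

## 2. Generalized Chvátal-Gomory operators and the knapsack closure

We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector, $e_i$ for the unit vectors, and $c(B)=\sum_{i\in B}c_i$. Logarithms are to base 2. The integral hull of $P\subseteq[0,1]^n$ is $P_I=\operatorname{conv}(P\cap\{0,1\}^n)$. Throughout, $\{0,1\}^n\subseteq S\subseteq\mathbb Z^n$.

**Definition 2.1.** The *generalized Chvátal-Gomory closure* and the *knapsack closure* of $P\subseteq[0,1]^n$ are

$$GCG_S(P):=\bigcap_{\substack{(c,\delta)\in\mathbb Q^{n+1}\\ cx\le\delta\text{ valid for }P}}\big\{x\in[0,1]^n \;\big|\; cx\le\max\{cz\mid z\in S,\ cz\le\delta\}\big\},$$

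$$K(P):=\bigcap_{\substack{(c,\delta)\in\mathbb R^{n+1}\\ cx\le\delta\text{ valid for }P}}\operatorname{conv}\{z\in\{0,1\}^n\mid cz\le\delta\}.$$

The rank $\operatorname{rk}_S(P)$ is the least $t$ with $GCG_S^t(P)=P_I$. The rank $\operatorname{rk}_K(P)$ is defined in the same way using $K$.

We apply $GCG_S$ only to sets containing $0$. The maximum then exists, since $z=0$ is admissible and a rational $c$ takes a discrete set of values on $\mathbb Z^n$. Every 0/1 point with $cz\le\delta$ is admissible in this maximum. Hence all such points, and their convex combinations, satisfy the cut. This gives

$$P\cap\{0,1\}^n\subseteq K(P)\subseteq GCG_S(P). \tag{2}$$

## 3. Points on the diagonal survive

**Proposition 3.1.** *Let $q$ be a positive integer. If $P\subseteq[0,1]^n$ contains $0,e_1,\dots,e_n$ and $\frac1q e$, then $\frac{1}{2q-1}e\in K(P)$.*

*Proof.* Let $cx\le\delta$ be valid for $P$. Then $\delta\ge0$, $c_i\le\delta$ for all $i$, and $ce\le q\delta$. Partition $[n]$ into as few classes $B_1,\dots,B_m$ as possible subject to $c(B_j)\le\delta$ for all $j$. The singletons show that such a partition exists.

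Suppose $m\ge 2q$. No two classes can be merged, so $c(B_j)+c(B_{j+1})>\delta$ for all $j$, with indices modulo $m$. Summing gives $2ce>m\delta\ge2q\delta$, a contradiction.

So we can add empty classes until there are exactly $2q-1$. Their incidence vectors satisfy $cx\le\delta$ and have average $\frac1{2q-1}e$. $\square$

## 4. Half-integral points survive

Let $F_\ell$ be the set of points in $\{0,\frac12,1\}^n$ with exactly $\ell$ entries equal to $\frac12$.

**Proposition 4.1.** *Let $1\le \ell<n$. If $P\subseteq[0,1]^n$ contains $F_\ell$, then $F_{\ell+1}\subseteq K(P)$.*

*Proof.* Let $cx\le\delta$ be valid for $P$ and let $y\in F_{\ell+1}$. Put $J=\{i\mid y_i=\frac12\}$ and $\mu=\max_{i\in J}|c_i|$. For $i\in J$ both points $y\pm\frac12e_i$ lie in $F_\ell$, so $cy+\frac12\mu\le\delta$.

Form a sum $\sum_{i\in J}\varepsilon_ic_i$ term by term, choosing $\varepsilon_i\in\{-1,1\}$ so that $\varepsilon_ic_i\le0$ if the running total is positive and $\varepsilon_ic_i\ge0$ otherwise. The total never leaves $[-\mu,\mu]$. Hence the two 0/1 points $y\pm\frac12\sum_{i\in J}\varepsilon_ie_i$ satisfy $cx\le cy+\frac12\mu\le\delta$, and their average is $y$. $\square$

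## 5. The rank of $Q_n$ exceeds $n$

**Theorem 5.1.** *Let $n\ge3$ and $r=\lceil\log(n-1)\rceil$. Let $P_0=Q_n,P_1,P_2,\dots$ be subsets of $[0,1]^n$ with $K(P_t)\subseteq P_{t+1}$ for all $t$. Then $P_t\ne(Q_n)_I$ for all $t<n-1+r$. In particular, for every $S$ with $\{0,1\}^n\subseteq S\subseteq\mathbb Z^n$,*

$$\operatorname{rk}_S(Q_n)\ \ge\ n-1+\lceil\log(n-1)\rceil\ \ge\ n+\log n-2,$$

*and the same bounds hold for $\operatorname{rk}_K(Q_n)$.*

*Proof.* A 0/1 point is an extreme point of the cube, so it lies in $Q_n$ only if it lies in $A_n$ or in $\Delta_n$. As $A_n$ has no 0/1 point, $(Q_n)_I=\Delta_n$. It therefore suffices to find a point with $ex>1$ in each $P_t$ with $t<n-1+r$.

We have $F_1\subseteq A_n\subseteq P_0$, so Proposition 4.1 gives

$$F_{t+1}\subseteq P_t\qquad(0\le t\le n-1).$$

Each $F_{t+1}$ contains a point without zero entries, and this point has $ex\ge n/2>1$.

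In particular $\frac12e\in P_{n-1}$. By the first inclusion in (2), every $P_t$ contains $0,e_1,\dots,e_n$. Since $2(2^k+1)-1=2^{k+1}+1$, Proposition 3.1 gives

$$\frac1{2^k+1}\,e\in P_{n-1+k}\qquad(k\ge0).$$

For $k<r$ we have $2^k+1<n$, so this point has $ex>1$. This proves the first assertion.

The iterates of $K$ satisfy the hypothesis, and by (2) so do those of $GCG_S$. Finally, $r\ge\log(n-1)\ge\log n-1$. $\square$

For $n\ge8$ we have $\log n-2>0$, so the proof of (1) is complete. The sharper bound exceeds $n$ already for $n\ge4$.

## 6. The bound is tight for $Q_n$

The upper bound combines two classical Chvátal-Gomory derivations. One eliminates variables one at a time, as for $A_n$. The other builds a clique inequality from edge inequalities (see Chvátal [1973], Chvátal et al. [1989], and Hartmann [1988]).

**Theorem 6.1.** *For $n\ge3$ and $\{0,1\}^n\subseteq S\subseteq\mathbb Z^n$,*

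$$\operatorname{rk}_S(Q_n)=\operatorname{rk}_K(Q_n)=n-1+\lceil\log(n-1)\rceil.$$

*Proof.* Let $P_t$ be the $t$-th iterate of $Q_n$ under $GCG_S$ or under $K$. Both operators can round: if $c$ is integral, $\delta$ is rational and $cx\le\delta$ is valid for $P_t$, then $cx\le\lfloor\delta\rfloor$ is valid for $P_{t+1}$.

For disjoint $I,J\subseteq[n]$ with $|J|\ge2$, put

$$L_{I,J}(x)=\sum_{i\in I}x_i+\sum_{j\in J}(1-x_j).$$

We claim that, for $1\le t\le n-1$, the inequality $L_{I,J}\ge1$ is valid for $P_t$ whenever $|I|+|J|=n+1-t$. By rounding, it is enough to show $L_{I,J}\ge\frac12$ on $P_{t-1}$. For $t=1$ this holds on $A_n$ by definition, and on $\Delta_n$ because $L_{I,J}\ge|J|-1$ there. For $t>1$ choose $i\notin I\cup J$. By induction, on $P_{t-1}$ we have

$$2L_{I,J}+1=L_{I\cup\{i\},J}+L_{I,J\cup\{i\}}\ge2,$$

which proves the claim. Taking $t=n-1$ shows that $x(T)\le1$ is valid for $P_{n-1}$ whenever $|T|\le2$.

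Now suppose that $x(T)\le1$ is valid for $P_t$ whenever $|T|\le q$. If $q<|T|\le2q-1$, averaging over the $q$-subsets of $T$ gives $x(T)\le|T|/q<2$ on $P_t$. By rounding, $x(T)\le1$ is valid for $P_{t+1}$ whenever $|T|\le2q-1$. Hence it is valid for $P_{n-1+k}$ whenever $|T|\le2^k+1$.

For $k=\lceil\log(n-1)\rceil$ we may take $T=[n]$, so $P_{n-1+k}\subseteq\Delta_n$. Equality holds because $P_{n-1+k}$ is convex and contains the vertices of $\Delta_n$. Theorem 5.1 supplies the matching lower bound. $\square$

## 7. Conclusions

On $Q_n$ with $n\ge3$, taking the full 0/1 hull of every valid inequality does not save a single round over ordinary rounding.

The lower bound extends to the operators that *deduce from single inequalities* in the sense of Pokutta [2011]. Let $M$ map closed convex subsets of $[0,1]^n$ to closed convex subsets of $[0,1]^n$ without losing 0/1 points. Suppose that each inequality valid for $M(P)$ is valid for $M([0,1]^n\cap H)$ for some half-space $H\supseteq P$. Since

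$$K(P)\subseteq\operatorname{conv}(\{0,1\}^n\cap H)\subseteq M([0,1]^n\cap H),$$

each such inequality is valid for $K(P)$. Thus $K(P)\subseteq M(P)$, and Theorem 5.1 applies to the iterates of $M$.

Theorem 6.1 concerns only the family $Q_n$. It does not determine the largest rank of a polytope in $[0,1]^n$ under $GCG_{\{0,1\}^n}$ or $K$.
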